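\documentclass[12pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\LP}{\mathrm{LP}}

\title{Optimal mechanisms with budget for user generated contents:\\ a short proof by merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A website with a fixed budget pays each of its $n$ users according to one common function of that user's content quality. Chen, Tang, Wang, Xiao and Yang showed that, for known types and linear costs, a function maximizing the total quality can be found in $O(n\log n)$ time, by solving a linear program with ordered, bounded variables and one budget constraint. We give a short proof of this theorem. We start all variables at their upper bounds and merge adjacent blocks until the budget can be met. Correctness follows from a single lemma, and the running time is that of a priority queue. The output coincides with that of their greedy algorithm.
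\end{abstract}

\section{Introduction}\label{sec:intro}

A user-generated-content (UGC) website is only as good as what its users post, and good posts take effort. The website can pay for that effort, but its budget is limited and its users differ in ability.

One way to pay is to let users compete for a prize. Ghosh and Hummel \cite{GH} study rank-order and proportional rules of this kind, and Xia et al.\ \cite{XQYL} study the existence of equilibria when each user's quality is capped by her ability. Another way is to announce a single reward function, so that a user's payment depends on her own quality alone. Chen, Tang, Wang, Xiao and Yang \cite{CTWXY} take this second route. Their main theorem states that, when abilities are known and costs are linear, an optimal reward function for $n$ users can be computed in $O(n\log n)$ time. The same authors later considered more general cost functions \cite{CTWXY2}.

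The proof in \cite{CTWXY} has two stages. A quadratic-time greedy algorithm is shown to be optimal by an induction with a five-case exchange argument. It is then accelerated through a study of its execution order and a binary indexed tree. The two stages take eight lemmas, a corollary and three theorems. In this paper we prove the same bound, in the same generality, with one lemma in their place.

\subsection{Our Techniques}

As in \cite{CTWXY}, the design problem reduces to the linear program
\begin{equation}\label{lp}
\begin{aligned}
\text{maximize} &&& \sum_{i=1}^n x_i\\
\text{subject to} &&& 0=x_0\le x_1\le\cdots\le x_n,\\
&&& x_i\le q_i, \qquad i=1,\ldots,n,\\
&&& \sum_{i=1}^n z_ix_i\le K,
\end{aligned}
\end{equation}
where $0<q_1\le\cdots\le q_n$, $z_i>0$ and $K>0$. We solve every program of this form in $O(n\log n)$ time, counting each arithmetic operation and comparison as one step.

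The greedy algorithm of \cite{CTWXY} starts at $x=0$ and spends the budget. We start at $x=q$ and remove the overspending. The least harmful way to do so is to take all of it from the variable with the largest $z_i$. This can break only one constraint, namely $x_{i-1}\le x_i$. If that constraint survives, we have an optimal solution. If it breaks, it is tight in some optimal solution, so we merge the two variables and repeat. Each merge leaves a smaller problem of the same kind, which is why no history of the execution has to be analyzed.

The ingredients are classical. Comparing items by cost per unit of value is Dantzig's rule for the fractional knapsack problem \cite{Dantzig}. Tying two variables whose order is violated is the idea behind pooling adjacent violators \cite{Ayer}, and is akin to Myerson's ironing \cite{Myerson}. That such a constraint may be taken tight is a standard convexity argument. Merging an item of extreme ratio with its predecessor is familiar from scheduling under tree precedence constraints \cite{Horn}. Recently, Dose, Furini and Locatelli \cite{DFL} applied aggregation to the linear relaxation of the precedence constrained knapsack problem, with heap-based $O(n\log n)$ algorithms for in-trees and out-trees. In that relaxation all variables share the upper bound $1$, whereas the bounds in (\ref{lp}) differ. Our contribution is the observation that, when we descend from $x=q$, these different bounds are respected automatically and the merging argument gives the whole theorem.

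Sections \ref{sec:greedy} and \ref{sec:efficient} solve Problem (\ref{lp}) and can be read on their own. They replace the two algorithms of \cite{CTWXY} by a different one. Section \ref{sec:compare}, which the main result does not need, shows that the original greedy algorithm returns the same vector, and so reproves its correctness too. We also reprove the reduction to (\ref{lp}) and the inefficiency of the proportional mechanism, so no result is taken from elsewhere. Proofs not given in the text are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{CTWXY}. There are $n$ agents with publicly known types $0<q_1\le\cdots\le q_n$. Agent $i$ chooses a quality $t\in[0,q_i]$ at cost $Ct/q_i$, where $C>0$. The website has a budget $B>0$ and announces a \emph{reward function} $f:[0,\infty)\to[0,\infty)$, which gives agent $i$ the utility
\[u_i(t)=f(t)-\frac{Ct}{q_i}.\]
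The website selects $f$ together with a best response $x_i$ for each agent; in particular, ties are resolved in its favor. Its objective is the total quality, called the \emph{gross product}:
\begin{equation}\label{design}
\begin{aligned}
\text{maximize} &&& \sum_{i=1}^n x_i\\
\text{subject to} &&& x_i\in\operatorname*{arg\,max}_{t\in[0,q_i]}u_i(t), \qquad i=1,\ldots,n,\\
&&& \sum_{i=1}^n f(x_i)\le B.
\end{aligned}
\end{equation}
Throughout we put $x_0=q_0=0$.

\section{The Proportional Mechanism}\label{sec:prop}

The proportional mechanism pays agent $i$ the amount $Bx_i/\sum_j x_j$, and pays nothing if all qualities are zero. Problem (\ref{design}) is motivated in \cite{CTWXY} by the fact that this mechanism can be arbitrarily inefficient. The fact follows from the next statement on letting $q_1/q_2$ tend to $0$.

\begin{theorem}\label{thm:prop}
Let $n=2$, $B=C$ and $q_1<q_2$. Every pure Nash equilibrium of the proportional mechanism has gross product at most $q_1$, while Problem (\ref{design}) has a feasible solution with gross product $q_2$.
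\end{theorem}

\section{The Optimal Mechanism}\label{sec:opt}

The reduction to a linear program is the usual screening argument, and follows \cite{CTWXY}. In this section, Problem (\ref{lp}) has the parameters
\begin{equation}\label{params}
K=\frac BC,\qquad z_i=\frac{n-i+1}{q_i}-\frac{n-i}{q_{i+1}}\quad(i<n),\qquad z_n=\frac1{q_n}.
\end{equation}
Note that $z_i\ge 1/q_i>0$. Given qualities $x_1,\ldots,x_n$, define the payments
\[p_i=C\sum_{j=1}^i\frac{x_j-x_{j-1}}{q_j},\qquad i=0,\ldots,n.\]
Collecting terms gives
\begin{equation}\label{total}
\sum_{i=1}^n p_i=C\sum_{j=1}^n\frac{(n-j+1)(x_j-x_{j-1})}{q_j}=C\sum_{j=1}^n z_jx_j.
\end{equation}
The two lemmas below express that these payments are necessary and sufficient.

\begin{lemma}\label{lem:nec}
If $(f,x)$ is feasible for Problem (\ref{design}), then $x$ is feasible for Problem (\ref{lp}) after a relabeling of agents of equal type.
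\end{lemma}

\begin{lemma}\label{lem:suf}
If $x$ is feasible for Problem (\ref{lp}), then $(f,x)$ is feasible for Problem (\ref{design}), where
\begin{equation}\label{reward}
f(t)=C\sum_{j\ge1:\ x_j\le t}\frac{x_j-x_{j-1}}{q_j}.
\end{equation}
\end{lemma}

Since the two problems have the same objective, we obtain the reduction.

\begin{theorem}\label{thm:reduction}
If $x$ is optimal for Problem (\ref{lp}) with the parameters (\ref{params}), then $x$ and the reward function (\ref{reward}) are optimal for Problem (\ref{design}).
\end{theorem}

\section{A Greedy Merging Algorithm}\label{sec:greedy}

From now on the $z_i$ and $K$ are arbitrary positive numbers. Let $P$ be a partition of $\{0,1,\ldots,n\}$ into intervals, which we call \emph{blocks}. Let $\LP(P)$ be Problem (\ref{lp}) with the added requirement that $x$ be constant on each block. Its feasible set is compact and contains $0$, so it has an optimal solution. If all blocks are singletons, $\LP(P)$ is Problem (\ref{lp}) itself.

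The block containing $0$ is held at height $0$. We call the other blocks \emph{movable}. For an interval $I$, write $q(I)=q_{\min I}$ and, if $0\notin I$,
\[z(I)=\sum_{i\in I}z_i,\qquad \avg(I)=\frac{z(I)}{|I|}.\]
Let $h=h(P)$ be the vector that equals $q(I)$ on each block $I$. It satisfies every constraint of $\LP(P)$ except possibly the budget, and every feasible $x$ has $x\le h$. Its overspending is
\[E(P)=\sum_{i=1}^n z_ih_i-K.\]
If $E(P)>0$, then $h\ne0$, so there is a movable block.

\begin{lemma}\label{lem:merge}
Suppose that $E=E(P)>0$. Let $I$ be a movable block with the largest $\avg(I)$, let $J$ be the block just to its left, and put $\Delta=z(I)\,(q(I)-q(J))$. Let $y$ be $h(P)$ with each coordinate in $I$ lowered by $E/z(I)$.
\begin{enumerate}[label=(\roman*)]
\item If $E\le\Delta$, then $y$ is optimal for $\LP(P)$.
\item If $E>\Delta$, let $P'$ arise from $P$ by merging $J$ and $I$. Then $\LP(P')$ has the same optimal value as $\LP(P)$, and $E(P')=E-\Delta>0$.
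\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be optimal for $\LP(P)$. The vector $h-x$ is nonnegative, constant on each block, and zero on the block containing $0$. Summing block by block, we get
\[E\le\sum_{i=1}^n z_i(h_i-x_i)\le\avg(I)\sum_{i=1}^n(h_i-x_i).\]
Hence
\begin{equation}\label{better}
\sum_{i=1}^n x_i\le\sum_{i=1}^n h_i-\frac{E}{\avg(I)}=\sum_{i=1}^n y_i.
\end{equation}
Put $m=\min I$. The vector $y$ spends exactly $K$, and it differs from $h$ only in that $I$ has been lowered. So $y$ satisfies every constraint of $\LP(P)$ except possibly $y_{m-1}\le y_m$, and this one holds exactly when $E\le\Delta$. Together with (\ref{better}), this proves (i).

If $E>\Delta$, then $x_{m-1}\le x_m$ and $y_{m-1}>y_m$, so some point $w$ on the segment from $x$ to $y$ has $w_{m-1}=w_m$. All other constraints of $\LP(P)$ hold at both ends of the segment, and hence at $w$. Thus $w$ is feasible for $\LP(P')$, and by (\ref{better}) it is at least as good as $x$. Since $\LP(P')$ is a restriction of $\LP(P)$, the optimal values agree. Finally, the merge lowers $h$ on $I$ from $q(I)$ to $q(J)$, which reduces the overspending by $\Delta$.
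\end{proof}

Algorithm \ref{alg} applies the lemma until case (i) occurs.

\begin{algorithm}[htbp]
$P\leftarrow\{\{0\},\{1\},\ldots,\{n\}\}$, \quad $E\leftarrow\sum_{i=1}^n z_iq_i-K$\;
\lIf{$E\le0$}{\Return $q$}
\While{true}{
 $I\leftarrow$ the movable block with the largest $\avg(I)$, the rightmost one in case of a tie\;
 $J\leftarrow$ the block just to the left of $I$\;
 $\Delta\leftarrow z(I)\,(q(I)-q(J))$\;
 \lIf{$E\le\Delta$}{\Return $h(P)$ with each coordinate in $I$ lowered by $E/z(I)$}
 merge $J$ and $I$ in $P$, and set $E\leftarrow E-\Delta$\;
}
\caption{Solving Problem (\ref{lp}) by Merging}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:correct}
Algorithm \ref{alg} returns an optimal solution to Problem (\ref{lp}) after at most $n$ iterations.
\end{theorem}

\begin{proof}
If $q$ is within the budget, it is clearly optimal. Otherwise, by Lemma \ref{lem:merge}(ii), every iteration starts with $E=E(P)>0$ and with $\LP(P)$ having the same optimal value as Problem (\ref{lp}). In particular, every iteration starts with a movable block. There are $n$ of these initially and each merge reduces their number by one, so the algorithm returns within $n$ iterations. By Lemma \ref{lem:merge}(i), its output is optimal for the current $\LP(P)$, and hence for Problem (\ref{lp}).
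\end{proof}

For example, take $q=(1,2,3)$, $z=(2,4,1)$ and $K=6$, so that $E=7$. The block $\{2\}$ has $\Delta=4$ and is merged with $\{1\}$, leaving $E=3$. The block $\{1,2\}$ has $\Delta=6$, so it is lowered by $3/6$, and the output is $(\frac12,\frac12,3)$.

\section{An Efficient Implementation}\label{sec:efficient}

Define the \emph{key} of an interval $I$ with $0\notin I$ to be the pair $(\avg(I),\min I)$, and order keys lexicographically. Algorithm \ref{alg} always selects the movable block with the largest key.

\begin{theorem}\label{thm:time}
Algorithm \ref{alg} can be run in $O(n\log n)$ time.
\end{theorem}

\begin{proof}
Keep the blocks in a doubly linked list, storing the endpoints of each block and the sum $z(I)$ of each movable one. These data take $O(1)$ time to update after a merge. Keep the movable blocks also in a priority queue ordered by key, such as a balanced search tree. Initialization takes $O(n\log n)$ time. Each of the at most $n$ iterations finds the maximum, deletes at most two entries and inserts at most one, in $O(\log n)$ time. The vector $h(P)$ is written out only once, at the end, in $O(n)$ time.
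\end{proof}

This gives the main theorem of \cite{CTWXY}.

\begin{corollary}\label{cor:main}
An optimal reward function for Problem (\ref{design}), together with the qualities it induces, can be computed in $O(n\log n)$ time.
\end{corollary}

\begin{proof}
Sort the types, compute (\ref{params}) and run Algorithm \ref{alg}. The step function (\ref{reward}) is specified by the points $(x_i,p_i)$, which take $O(n)$ further time. It is optimal by Theorems \ref{thm:reduction} and \ref{thm:correct}.
\end{proof}

\section{The Original Greedy Algorithm}\label{sec:compare}

In our notation, Algorithm 1 of \cite{CTWXY} reads as follows. Write $[l,r)=\{l,\ldots,r-1\}$. Start with $x=0$ and the single block $\{0,\ldots,n\}$. A \emph{candidate} is an interval $[i,r)$ such that $[l,r)$ is a current block for some $l<i<r$. Each step picks the candidate $[i,r)$ with the smallest key and raises its coordinates together until $x_i=q_i$ or the budget is spent. It then splits $[l,r)$ into $[l,i)$ and $[i,r)$. The algorithm stops when the budget is spent or no candidate remains.

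It turns out that the two algorithms walk along one path from opposite ends.

\begin{theorem}\label{thm:same}
On every instance of Problem (\ref{lp}), this greedy algorithm has the same output as Algorithm \ref{alg}. In particular, its output is optimal.
\end{theorem}

\appendix

\section*{Appendices}

\subsection*{Proof of Theorem \ref{thm:prop}}

\begin{proof}
If $x_1=0$, then agent 2 can bring her utility arbitrarily close to $B$ but cannot reach it, so she has no best response. Thus $x_1>0$ in any pure equilibrium. Agent 1 can secure utility $0$ by choosing quality $0$, so $Bx_1/(x_1+x_2)\ge Cx_1/q_1$. As $B=C$, this says that $x_1+x_2\le q_1$. On the other hand, if $f$ pays $C$ for quality at least $q_2$ and nothing otherwise, then $f$ and $(0,q_2)$ are feasible for Problem (\ref{design}).
\end{proof}

\subsection*{Proof of Lemma \ref{lem:nec}}

\begin{proof}
Suppose that $q_i<q_j$ and $x_i>x_j$. Both qualities are then available to both agents. Adding $u_i(x_i)\ge u_i(x_j)$ to $u_j(x_j)\ge u_j(x_i)$ gives $(x_i-x_j)(1/q_i-1/q_j)\le0$, a contradiction. So, after relabeling agents of equal type, we have $0=x_0\le x_1\le\cdots\le x_n$.

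Agent $j$ could choose $x_{j-1}$, so $f(x_j)-f(x_{j-1})\ge C(x_j-x_{j-1})/q_j$. Summing over $j\le i$ and using $f(0)\ge0$ gives $f(x_i)\ge p_i$. By (\ref{total}), $C\sum_i z_ix_i\le\sum_i f(x_i)\le B$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:suf}}

\begin{proof}
The function $f$ is nonnegative. Also $f(x_i)=p_i$ for $i=0,\ldots,n$, because a term of (\ref{reward}) with $j>i$ and $x_j\le x_i$ is zero. So the budget constraint follows from (\ref{total}).

Rounding a quality down to the nearest of $x_0,\ldots,x_n$ preserves its reward and does not raise its cost. It therefore suffices to show that $x_i$ maximizes $u_i$ among these points. This holds because
\[u_i(x_j)-u_i(x_{j-1})=C(x_j-x_{j-1})\left(\frac1{q_j}-\frac1{q_i}\right)\]
is nonnegative for $j\le i$ and nonpositive for $j>i$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:same}}

\begin{proof}
Run the greedy algorithm with no budget. It produces partitions $P_0,\ldots,P_n$, and $x$ moves along the polygonal path through $h(P_0)=0,h(P_1),\ldots,h(P_n)=q$. Spending increases strictly whenever $x$ moves. With the budget in force, the output is therefore the unique point of this path that spends $\min\{K,\sum_i z_iq_i\}$.

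Let $I_t$ be the candidate picked at step $t$, and let $\kappa_t$ be its key. We claim that $I_t$ has the largest key among the movable blocks of $P_t$. Given the claim, Algorithm \ref{alg} visits $P_n,P_{n-1},\ldots$ in turn. It returns a point of the same path with the same spending, and the theorem follows.

To prove the claim, write $I_t=[i,r)$, let $[l,r)$ be the block it is split from, and put $\mu=\avg(I_t)$.

First, the keys $\kappa_t$ increase strictly. A candidate at step $t+1$ either was an unpicked candidate at step $t$, and so has key above $\kappa_t$, or has the form $[j,i)$ with $l<j<i$. In the second case $[j,r)$ was a candidate at step $t$, and since $j<i$, its average exceeds $\mu$. Removing the part $[i,r)$, whose average is $\mu$, leaves $\avg([j,i))>\mu$.

Now use induction on $t$. All movable blocks of $P_{t-1}$ have keys below $\kappa_t$: for $t=1$ there are none, and for $t>1$ their keys are at most $\kappa_{t-1}$. The only new block of $P_t$ besides $I_t$ is $[l,i)$. If it is movable, then so was $[l,r)$, and hence $\avg([l,r))\le\mu$. Removing $[i,r)$ leaves $\avg([l,i))\le\mu$. As $l<i$, the key of $[l,i)$ is below $\kappa_t$ too.
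\end{proof}

\end{document}
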